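# Sharp residual bounds and exact stability conditions for the shrinking projection method with nonsummable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibaraki and Saejung (J. Inequal. Appl. 2023:92) estimated $\limsup_n\|x_n-Tx_n\|$ for six versions of the shrinking projection method whose errors need not tend to zero. We study the best possible bound in an arbitrary smooth, strictly convex, and reflexive Banach space. For cutter mappings of type (P) we determine it exactly. For each of the six versions we characterize the spaces in which it tends to zero with the error level $\delta$. In infinite dimensions the condition is nearly uniform convexity for type (P) and uniform convexity for types (Q) and (R), except that type (R) with metric projections also needs a nearly uniformly convex dual. In $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, we find the order of all six bounds. For generalized projections it is $\delta^{1/\max\{p,2\}}$, which improves the known order for types (Q) and (R) whenever $p\ne2$. In dimension $d<\infty$ the residuals tend to zero under arbitrary bounded errors, and for type (P) they are summable with the optimal exponent $(d+1)/2$.

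**Mathematics Subject Classification:** 47H09; 47J25; 46B20

**Keywords:** Fixed point; Shrinking projection method; Cutter type mapping; Nonsummable errors; Nearly uniform convexity; Maximal monotone operator

## 1 Introduction

The shrinking projection method of Takahashi, Takeuchi, and Kubota [16] approximates a fixed point by projecting a given point onto a decreasing sequence of convex sets. Kimura [12] showed that the residual $\|x_n-Tx_n\|$ can still be estimated when the projections carry errors that do not tend to zero. His approach was developed by Ibaraki and Kimura [9] and by Ibaraki and Kajiba [8], and Ibaraki and Saejung [10] extended it to cutter type mappings. Later work treats allowable ranges [7, 17] and vanishing errors in the inequality satisfied by the mapping [18]. For persistent projection errors, the estimates of [10] are the best that we know, and we know of no lower bounds. This paper asks what the best estimates are and which spaces admit them.

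Throughout, $E$ is a nonzero smooth, strictly convex, and reflexive real Banach space, and $\langle\cdot,\cdot\rangle$ is the pairing of $E$ and $E^*$, in either order. The normalized duality mapping $J:E\to E^*$ is bijective, homogeneous, strictly monotone, and norm-to-weak continuous. Its inverse is the duality mapping of $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$ (see [3]). The function $V(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies

$$(\|x\|-\|y\|)^2\le V(x,y)\le(\|x\|+\|y\|)^2,\tag{1}$$

$$V(x,y)=V(x,z)+V(z,y)+2\langle x-z,Jz-Jy\rangle,\tag{2}$$

$$S(x,y):=V(x,y)+V(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{3}$$

### 1.1 Cutter type mappings

We use one notation for the three types $X\in\{P,Q,R\}$ of [1, 13]. Put $\hat x:=x$ and $\hat E:=E$ if $X=P,Q$, and put $\hat x:=Jx$ and $\hat E:=E^*$ if $X=R$. Let

$$v_P(x,y):=J(x-y),\qquad v_Q(x,y):=Jx-Jy,\qquad v_R(x,y):=x-y,$$

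$$\psi_X(x,y,z):=\langle\hat y-\hat z,v_X(x,y)\rangle.$$

Then $\psi_X(x,y,z)$ is continuous and affine in $\hat z$, and $\psi_X(x,y,x)<0$ if $x\ne y$.

Let $C\subset E$ be such that $\hat C:=\{\hat z:z\in C\}$ is closed and convex. A mapping $T:C\to E$ is a *cutter mapping of type (X)* if $\operatorname{Fix}(T)\neq\emptyset$ and $\psi_X(x,Tx,z)\ge0$ for all $x\in C$ and $z\in\operatorname{Fix}(T)$. We say that $I-T$ is *strongly closed at zero* if $z_n\to z$ in $C$ and $Tz_n\to z$ imply $Tz=z$.

### 1.2 The six schemes

Given $u\in E$, there are two projection rules $Y\in\{\mathrm m,\mathrm g\}$.

- For the *metric rule* $\mathrm m$, put $\Phi(z):=\|\hat z-\hat u\|^2$ and $o:=\hat u$.
- For the *generalized rule* $\mathrm g$, put $\Phi(z):=V(z,u)$ if $X=P,Q$, put $\Phi(z):=V(u,z)$ if $X=R$, and put $o:=0$.

In every case, $\Phi(z)-\|\hat z-o\|^2$ is continuous and affine in $\hat z$.

Let $T:C\to E$ be a cutter mapping of type (X), and let $\delta_n\ge0$ with $\delta_0:=\limsup_n\delta_n<\infty$. The *scheme $(X,Y)$* starts from $x_1\in C_1:=C$ and continues by

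$$C_{n+1}:=\{z\in C_n:\psi_X(x_n,Tx_n,z)\ge0\},$$

$$x_{n+1}\in C_{n+1}\quad\text{with}\quad\Phi(x_{n+1})\le\inf_{C_{n+1}}\Phi+\delta_{n+1}.$$

These are the iterations of [10, Theorems 14, 15, 17, 18, 21, 22], without modification.

Put $\nu(z):=\max\{\|z\|,\|\hat z-o\|\}$. For $r,\delta>0$, the best possible residual bound is

$$\rho_X^Y(r,\delta):=\sup\Big\{\limsup_n\|x_n-Tx_n\|\Big\},$$

where the supremum is over all $C,T,u,\{\delta_n\}$ and all generated sequences with $\limsup_n\nu(x_n)\le r$ and $\delta_0\le\delta$. We call the scheme *stable in $E$* if $\lim_{\delta\downarrow0}\rho_X^Y(r,\delta)=0$ for every $r>0$.

The residual estimates of [10] assume that $C$ is bounded and $E$ is uniformly convex. For types (Q) and (R) they also assume that $E$ is uniformly smooth. We allow unbounded $C$ and prove the following classification for infinite-dimensional $E$.

| Scheme | Stable if and only if |
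|---|---|
| $(P,\mathrm m)$, $(P,\mathrm g)$ | $E$ is nearly uniformly convex |
| $(Q,\mathrm m)$, $(Q,\mathrm g)$, $(R,\mathrm g)$ | $E$ is uniformly convex |
| $(R,\mathrm m)$ | $E$ is uniformly convex and $E^*$ is nearly uniformly convex |

The strong convergence statements of [10] remain true under these conditions (Theorem 5). The exact value of $\rho_P^Y$ is given in Theorem 6, and two-sided estimates for the other types in Theorems 10 and 12. Lebesgue spaces and finite-dimensional spaces are treated in Theorems 14 and 16.

## 2 Preliminaries

We need two moduli. For $r,\delta\ge0$, let

$$\kappa_E(r,\delta):=\sup\Big\{\limsup_n\|z_n-z\|:\ z_n\rightharpoonup z,\ \limsup_n\|z_n\|^2\le\min\{r^2,\|z\|^2+\delta\}\Big\}.$$

This is an inverse form of the modulus of the uniform Kadec–Klee property (compare [15]). For $\delta>0$, let

$$\Delta(w,k):=\|w+k\|^2+\|w-k\|^2-2\|w\|^2=V(w+k,w)+V(w-k,w),$$

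$$\omega(\delta):=\sup\{\|k\|:\|w\|\le1,\ \Delta(w,k)\le\delta\}.$$

This is an inverse form of the modulus of convexity of $E$.

By Huff [6], a reflexive space is *nearly uniformly convex* if and only if it has the uniform Kadec–Klee property. We use this property in the following form: for each $\varepsilon>0$ there is $\theta\in(0,1)$ such that $\|z\|\le\theta$ whenever $z_n\rightharpoonup z$, $\limsup_n\|z_n\|\le1$, and $\limsup_n\|z_n-z\|\ge\varepsilon$. Huff's formulation by separated sequences is equivalent, as one sees by passing to subsequences.

**Lemma 1** *The following statements hold.*

(a) *$\omega$ is finite and nondecreasing, and $\omega(t\delta)\ge t\omega(\delta)$ for $0<t\le1$. The space $E$ is uniformly convex if and only if $\lim_{\delta\downarrow0}\omega(\delta)=0$.*

(b) *If $\sigma>0$, $\|x+y\|\le6$, and $\min\{V(x,y),V(y,x)\}\le9\sigma$, then $\|x-y\|\le6\omega(\sigma)$.*

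(c) *$\kappa_E(1,\delta)\le6\omega(\delta)$ for $\delta>0$. The space $E$ is nearly uniformly convex if and only if $\lim_{\delta\downarrow0}\kappa_E(1,\delta)=0$.*

*Proof* (a) The function $\Delta(w,\cdot)$ is convex, vanishes at $0$, and satisfies $\Delta(w,k)\ge2\|k\|^2-2\|w\|^2$. This gives the first assertions.

If $E$ is uniformly convex, Xu's inequality [19] gives a continuous strictly increasing $g$ with $g(0)=0$ and $\Delta(w,k)\ge g(\|k\|)$ for $\|w\pm k\|\le3$. Hence $\omega(\delta)\to0$. The converse follows from the identity $\Delta(\frac{x+y}2,\frac{x-y}2)=2-2\|\frac{x+y}2\|^2$ for unit vectors $x,y$.

(b) Expanding the right-hand side shows that

$$\Delta\Big(\frac{x+y}2,\frac{x-y}2\Big)=V(y,x)-2V\Big(\frac{x+y}2,x\Big).$$

The left-hand side is symmetric in $x,y$, so it is at most $9\sigma$. Now apply the definition of $\omega$ to $w=(x+y)/6$ and $k=(x-y)/6$.

(c) A sequence admissible for $\kappa_E(1,\delta)$ satisfies $\limsup_nV(z_n,z)\le\delta$, so the inequality follows from (b). If $\kappa_E(1,\delta)<\varepsilon$ and $0<\delta<1$, the uniform Kadec–Klee condition holds with $\theta=\sqrt{1-\delta}$.

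Conversely, let $\theta$ correspond to $\varepsilon$, and suppose that an admissible sequence has $\limsup_n\|z_n-z\|>\varepsilon$. Then $b:=\limsup_n\|z_n\|\in[\varepsilon/2,1]$. Applying the condition to $z_n/b$ gives $\|z\|\le\theta b$. Therefore $\delta\ge(1-\theta^2)\varepsilon^2/4$. □

Following Kindermann [14], we call $V$ *approximately symmetric with constant $L\ge1$* if $V(x,y)\le LV(y,x)$ for all $x,y\in E$.

For $1<p<\infty$, write $q:=p/(p-1)$, $\overline p:=\max\{p,2\}$, and $\underline p:=\min\{p,2\}$. In Lebesgue spaces, the constants in $\lesssim$ and $\asymp$ depend only on $p$ and on the bounded set under consideration.

**Lemma 2** *Suppose that $E=\ell^p$ or $E=L^p[0,1]$.*

(a) *$V$ is approximately symmetric, and $\|x-y\|^{\overline p}\lesssim V(x,y)\lesssim\|x-y\|^{\underline p}$ on bounded sets.*

(b) *If $w,e$ are disjointly supported unit vectors and $\eta>0$, then there is $k$ with $\Delta(w,k)\le\eta$ and $\|k\|=(\eta/2)^{1/\overline p}$.*

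(c) *$\omega(\delta)\asymp\delta^{1/\overline p}$ for $\delta$ in bounded subsets of $(0,\infty)$.*

*Proof* (a) Let $D(x,y):=\frac1p\|x\|^p-\langle x,|y|^{p-2}y\rangle+\frac1q\|y\|^p$. By [14, Theorem 1], $D(x,y)\le LD(y,x)$ for all $x,y$, with $L$ depending only on $p$. By the Xu–Roach inequalities [20], $\|x-y\|^{\overline p}\lesssim D(x,y)\lesssim\|x-y\|^{\underline p}$ on the unit sphere.

For nonzero $x,y$ with normalizations $x',y'$, we have

$$V(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|D(x',y').$$

Approximate symmetry follows. If $a\le b$ are the numbers $\|x\|,\|y\|$ in increasing order, then $\|x-y\|\le b-a+a\|x'-y'\|$ and $b\|x'-y'\|\le2\|x-y\|$. These give the two power estimates. The case $x=0$ or $y=0$ is immediate.

(b) For $p\le2$, use $\Delta(w,tw)=2t^2$. For $p\ge2$, use $\Delta(w,te)=2(1+t^p)^{2/p}-2\le2t^p$, where $t\geq0$.

(c) This follows from (a) and (b). □

## 3 Main results

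We first express $\rho_X^Y$ in terms of weakly convergent sequences alone. We then evaluate this expression for each type.

### 3.1 Two key lemmas

Fix a scheme $(X,Y)$. An *$(r,\delta)$-configuration* consists of points $u,w\in E$ and sequences $\{x_n\},\{y_n\}\subset E$ such that

- (C1) $\hat x_n\rightharpoonup\hat w$ and $\limsup_n\nu(x_n)\le r$;
- (C2) $\limsup_n\|\hat x_n-o\|^2\le\|\hat w-o\|^2+\delta$;
- (C3) $\psi_X(x_n,y_n,w)\ge0$ for all $n$.

Its *value* is $\limsup_n\|x_n-y_n\|$. Under (C1), condition (C2) is equivalent to $\limsup_n\Phi(x_n)\le\Phi(w)+\delta$.

For use in Section 4, we also record a stronger form of (C3):

- (M) $\psi_X(x_n,y_n,w)>0$ and $\langle\hat y_n-\hat y_j,v_X(x_n,y_n)-v_X(x_j,y_j)\rangle\ge0$ for all $n,j$.

**Lemma 3** *Suppose that $\{x_n\}$ is generated by the scheme $(X,Y)$. Then $\{x_n\}$ is bounded. If $\hat w$ is a weak cluster point of $\{\hat x_n\}$, then $w\in\bigcap_nC_n$,*

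$$\limsup_n\Phi(x_n)\le\Phi(w)+\delta_0,\qquad\text{and}\qquad\psi_X(x_n,Tx_n,w)\ge0\quad\text{for all }n.$$

*Proof* For $z\in\bigcap_jC_j$ and $n\ge2$, we have

$$\Phi(x_n)\le\Phi(z)+\delta_n.\tag{4}$$

The intersection contains $\operatorname{Fix}(T)$, and $\Phi(x)\ge(\|x\|-\|u\|)^2$. Hence $\{x_n\}$ is bounded. Each $\hat C_j$ is weakly closed and contains $\hat x_n$ for $n\ge j$, so $w\in\bigcap_jC_j$. The remaining assertions follow from (4) and the definition of $C_{n+1}$. □

**Lemma 4** *Suppose that $r,\delta,\varepsilon>0$ and that some $(r,\delta)$-configuration has value greater than $\varepsilon$. Then there are $u$, a set $C$ on which $\nu\le r$, a cutter mapping $T:C\to E$ of type (X), and a sequence generated by the scheme $(X,Y)$ with $\delta_n\equiv\delta$, such that*

$$\|x_n-Tx_n\|>\varepsilon\quad\text{for all }n.$$

*Moreover, $I-T$ is strongly closed at zero.*

*Proof* Passing to a subsequence, we may assume that $\|x_n-y_n\|>\varepsilon'>\varepsilon$ for all $n$.

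We first make (C3) strict. For $x\ne y$ and $0<\theta<1$, put

$$y^\theta:=\begin{cases}y+\theta(x-y),&X=P,R,\\ J^{-1}(Jy+\theta(Jx-Jy)),&X=Q.\end{cases}$$

Then $v_X(x,y^\theta)=(1-\theta)v_X(x,y)$. The number $\langle\widehat{y^\theta}-\hat y,v_X(x,y)\rangle$ equals $\theta\|x-y\|^2$ for $X=P$ and $\theta^{-1}\langle y^\theta-y,Jy^\theta-Jy\rangle$ otherwise, so it is positive. Thus $\psi_X(x,y,w)\ge0$ implies $\psi_X(x,y^\theta,w)>0$. Since $y^\theta\rightharpoonup y$ as $\theta\downarrow0$, we can replace each $y_n$ by some $y_n^{\theta_n}$ and keep $\|x_n-y_n\|>\varepsilon'$.

Next, multiply $u,w,x_n,y_n$ by a number $\lambda\in(\varepsilon/\varepsilon',1)$. This gives a $(\lambda r,\lambda^2\delta)$-configuration with $\|x_n-y_n\|>\varepsilon$. Put $\gamma:=(1-\lambda^2)\delta/2$, and let $\xi$ be the derivative at $\hat w$ of the convex function $\hat z\mapsto\Phi(z)$. After deleting finitely many terms, we have

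$$\nu(x_n)\le r,\qquad\Phi(x_n)\le\Phi(w)+\delta-\gamma,\qquad\langle\hat x_n-\hat w,\xi\rangle\ge-\gamma.\tag{5}$$

For fixed $n$, we have $\lim_j\psi_X(x_n,y_n,x_j)=\psi_X(x_n,y_n,w)>0$. An inductive choice of a subsequence therefore gives

$$\psi_X(x_n,y_n,x_j)\ge0\quad\text{whenever }j>n.\tag{6}$$

Since $\psi_X(x_n,y_n,x_n)<0$, the points $w,x_1,x_2,\dots$ are distinct.

Let $\hat C$ be the closed convex hull of $\{\hat x_n\}$. Then $w\in C$. By (5) and convexity, $\nu\le r$ and $\Phi\ge\Phi(w)-\gamma$ on $C$. Define $Tx_n:=y_n$, and $Tz:=w$ at all other points of $C$. Then $\operatorname{Fix}(T)=\{w\}$, and $T$ is a cutter mapping of type (X). By (6), $x_n\in C_n$, and by (5),

$$\Phi(x_n)\le\inf_C\Phi+\delta\le\inf_{C_n}\Phi+\delta.$$

So $\{x_n\}$ is generated by the scheme. Finally, if $z_j\to z$ and $Tz_j\to z$, then $z_j\notin\{x_n:n\geq1\}$ for large $j$, and hence $z=w$. □

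**Theorem 5** *The following statements hold for each of the six schemes.*

(1) *$\rho_X^Y(r,\delta)$ is the supremum of the values of all $(r,\delta)$-configurations. It does not change if, in its definition, we require that $\nu\le r$ on $C$, that $\delta_n\equiv\delta$, and that $I-T$ is strongly closed at zero.*

(2) *$\rho_X^Y(tr,t^2\delta)=t\rho_X^Y(r,\delta)$ for $t>0$, and $\rho_X^{\mathrm g}\le\rho_X^{\mathrm m}$.*

(3) *Suppose that the scheme is stable in $E$, that $\delta_0=0$, and that $I-T$ is strongly closed at zero. Then $\{x_n\}$ converges strongly to the minimizer of $\Phi$ on $\operatorname{Fix}(T)$.*

*Proof* (1) Given a generated sequence, choose a subsequence along which $\hat x_n$ converges weakly and the residual tends to its upper limit. By Lemma 3, this is a configuration with $y_n=Tx_n$. Lemma 4 gives the reverse inequality and the second assertion.

(2) Configurations can be multiplied by $t$. The conditions for the rule $\mathrm g$ do not involve $u$, and they coincide with those for the rule $\mathrm m$ with $u=0$.

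(3) We begin as in [10, Theorem 14]. If $\hat w$ is a weak cluster point of $\{\hat x_n\}$, then $w$ minimizes $\Phi$ on $\bigcap_nC_n$, by Lemma 3, (4), and weak lower semicontinuity. The minimizer is unique because $\Phi$ is strictly convex in $\hat z$. Hence $\hat x_n\rightharpoonup\hat w$.

For some $r$ and every $\delta>0$, both $y_n:=Tx_n$ and $y_n:=w$ now give $(r,\delta)$-configurations. By (1) and stability, both have value zero. Thus $x_n\to w$ and $Tx_n\to w$, so $w\in\operatorname{Fix}(T)\subset\bigcap_nC_n$. □

We will often use the following consequence of (2):

$$\rho_X^Y(1,\delta)=\tfrac12\rho_X^Y(2,4\delta)\ge\tfrac12\rho_X^Y(2,\delta).\tag{7}$$

### 3.2 Cutter mappings of type (P)

**Theorem 6** *Suppose that $\{x_n\}$ is generated by the scheme $(P,\mathrm m)$ or $(P,\mathrm g)$ and that $r\ge\limsup_n\|x_n-o\|$. Then*

$$\limsup_n\|x_n-Tx_n\|\le\kappa_E(r,\delta_0).$$

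*This bound is the best possible: for all $r,\delta>0$,*

$$\rho_P^{\mathrm m}(r,\delta)=\rho_P^{\mathrm g}(r,\delta)=\kappa_E(r,\delta).$$

*In particular, each of the two schemes is stable if and only if $E$ is nearly uniformly convex.*

*Proof* Pass to a subsequence along which the residual tends to its upper limit and $x_n\rightharpoonup w$. By Lemma 3,

$$\|x_n-Tx_n\|^2\le\langle x_n-w,J(x_n-Tx_n)\rangle,$$

so $\|x_n-Tx_n\|\le\|x_n-w\|$. By the same lemma, $z_n:=x_n-o$ is admissible for $\kappa_E(r,\delta_0)$. This proves the upper bound.

Conversely, let $z_n\rightharpoonup z$ be admissible for $\kappa_E(r,\delta)$. Then $u:=0$, $x_n:=z_n$, and $y_n:=w:=z$ form an $(r,\delta)$-configuration for both rules. The conclusion follows from Theorem 5(1) and Lemma 1(c). □

**Remark 7** Theorem 6 gives the optimal form of the estimates in [10, Theorems 14 and 15]. For the metric rule, one can always take $r^2=\operatorname{dist}(u,\operatorname{Fix}(T))^2+\delta_0$, even when $C$ is unbounded. Here are two examples, with $0<\delta\le r^2$.

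(i) In $\ell^p$, weak convergence $z_n\rightharpoonup z$ implies $\|z_n\|^p-\|z_n-z\|^p\to\|z\|^p$. Hence $\kappa_E(r,\delta)^p$ is the maximum of $t^{p/2}-(t-\delta)^{p/2}$ over $\delta\le t\le r^2$, that is,

$$\kappa_{\ell^p}(r,\delta)=\begin{cases}\sqrt\delta,&1<p\le2,\\ \big(r^p-(r^2-\delta)^{p/2}\big)^{1/p},&p\ge2.\end{cases}$$

(ii) Let $E$ be the $\ell^2$-sum of the spaces $(\mathbb R^j,\|\cdot\|_j)$, $j\ge2$. It is smooth, strictly convex, and reflexive, but it has no equivalent uniformly convex norm (see Day [4]). Since the summands are finite-dimensional, $z_n\rightharpoonup z$ implies $\|z_n\|^2-\|z_n-z\|^2\to\|z\|^2$. So $\kappa_E(r,\delta)=\sqrt\delta$, exactly as in $\ell^2$.

### 3.3 Cutter mappings of type (Q)

The upper estimates are the same for types (Q) and (R), so we prove them together.

**Lemma 8** *Suppose that $X\in\{Q,R\}$, and consider a $(1,\delta)$-configuration. Put $S_0:=\limsup_nS(x_n,w)$.*

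(a) *If $\sigma>0$ and $S_0\le\sigma$, then the value is at most $6\omega(\sigma)$.*

(b) *For both rules, $\limsup_n\|\hat x_n-\hat w\|\le\kappa_{\hat E}(1,\delta)$ and $S_0\le4\kappa_{\hat E}(1,\delta)$.*

(c) *For the rule $\mathrm g$, we have $S_0\le24\omega(\delta)$. If, in addition, $V$ is approximately symmetric with constant $L$, then $S_0\le(1+L)\delta$.*

*Proof* (a) By (2), condition (C3) reads

$$V(w,y_n)+V(y_n,x_n)\le V(w,x_n)\quad(X=Q),$$

$$V(x_n,y_n)+V(y_n,w)\le V(x_n,w)\quad(X=R).$$

In both cases $\min\{V(x_n,y_n),V(y_n,x_n)\}\le S(x_n,w)$. By (1), we also have $\|y_n\|\le2\|x_n\|+\|w\|$, so $\limsup_n\|x_n+y_n\|\le4$. Thus Lemma 1(b) applies for large $n$.

(b) The sequence $\hat x_n-o$ is admissible for $\kappa_{\hat E}(1,\delta)$. Moreover, (3) gives

$$S_0\le4\limsup_n\min\{\|x_n-w\|,\|Jx_n-Jw\|\}.\tag{8}$$

(c) Conditions (C1) and (C2) give $\limsup_nV(x_n,w)\le\delta$ if $X=Q$, and $\limsup_nV(w,x_n)\le\delta$ if $X=R$. This proves the second assertion. By Lemma 1(b), it also gives $\limsup_n\|x_n-w\|\le6\omega(\delta)$, and (8) proves the first assertion. □

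The next lemma is the main step in the lower estimates. It shows that a small error of any kind along a weakly convergent sequence lets $Tx_n$ move in a direction $k$ in which $\|\cdot\|^2$ is almost affine.

**Lemma 9** *Let $X=Q$. There is a function $\eta:(0,3]\to(0,\infty)$ with the following property. Suppose that $0<\beta\le3$ and*

$$\|w\|\le1,\qquad\hat x_n\rightharpoonup\hat w,\qquad\|x_n\|^2\to\|w\|^2+\beta,\qquad\Delta(w,k)\le\eta(\beta).$$

*Then, after passing to a subsequence, there are points $y_n$ satisfying* (M) *such that*

$$\liminf_n\|x_n-y_n\|\ge\|k\|/7.$$

*If $V$ is approximately symmetric with constant $L$, one can take $\eta(\beta)=c_L\beta$, where $c_L\in(0,1]$ depends only on $L$.*

*Proof* Put $h_n:=x_n-w$ and $f(h):=V(w+h,w)$. The function $f$ is convex and nonnegative, $f(0)=0$, and

$$f'(h)=2(J(w+h)-Jw),\qquad\langle h,f'(h)\rangle=S(w+h,w),\qquad f(k)+f(-k)=\Delta(w,k).\tag{9}$$

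Since $h_n\rightharpoonup0$, we have $f(h_n)\to\beta$. By (1),

$$\liminf_nV(w,x_n)\ge\big(\sqrt{\|w\|^2+\beta}-\|w\|\big)^2\ge\alpha:=\beta^2/9.$$

In the approximately symmetric case we use the lower bound $\alpha:=\beta/L$ instead. In both cases,

$$\liminf_n\langle h_n,f'(h_n)\rangle\ge\beta+\alpha.\tag{10}$$

Put $M:=\lceil2\beta/\alpha\rceil$ and $\eta=\eta(\beta):=8^{-M}\alpha$.

Passing to a subsequence and replacing $k$ by $-k$ if necessary, we may assume that $\langle k,f'(h_n)\rangle\ge0$ for all $n$. We may also assume that $s(t):=\lim_nf(th_n)/t$ exists for $t=1,8^{-1},\dots,8^{-M}$. By convexity, $s$ is nondecreasing with values in $[0,\beta]$. Hence some $\tau\in\{1,8^{-1},\dots,8^{1-M}\}$ satisfies

$$s(\tau)-s(\tau/8)\le\beta/M\le\alpha/2.$$

Define

$$z_n:=\tfrac14(k+\tau h_n),\qquad y_n:=w+z_n,\qquad v_n:=Jx_n-Jy_n.$$

Since $x_n-y_n\rightharpoonup-k/4$, we have $\liminf_n\|x_n-y_n\|\ge\|k\|/4$.

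It remains to obtain (M). Let $\{d_n\}$ be either $\{z_n\}$ or $\{\tau h_n/4\}$. Convexity gives

$$f(z_n+d_n)\le\tfrac12f(k)+\tfrac12f(\tau h_n),\qquad f(z_n)\ge2f(\tau h_n/8)-\tfrac14f(-k).$$

Since $\langle d_n,f'(z_n)\rangle\le f(z_n+d_n)-f(z_n)$, it follows that

$$\limsup_n\langle d_n,f'(z_n)\rangle\le\frac\tau2s(\tau)-\frac\tau4s(\tau/8)+\frac\eta2\le\frac\tau4\Big(\beta+\frac\alpha2\Big)+\frac\eta2.$$

On the other hand, (10) and the choice of sign give $\liminf_n\langle d_n,f'(h_n)\rangle\ge\tau(\beta+\alpha)/4$. Since $2v_n=f'(h_n)-f'(z_n)$ and $\tau\alpha/8\ge\eta$, we obtain

$$\liminf_n\langle d_n,2v_n\rangle\ge\frac{\tau\alpha}8-\frac\eta2>0.$$

The choice $d_n=z_n$ shows that $\psi_Q(x_n,y_n,w)>0$ for large $n$. The other choice shows that $\liminf_n\langle h_n,v_n\rangle>0$. We may assume that $v_n\rightharpoonup v$. Since $\langle h_n,v\rangle\to0$, for all large $n$ we have

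$$\liminf_j\langle h_n-h_j,v_n-v_j\rangle=\langle h_n,v_n-v\rangle+\liminf_j\langle h_j,v_j\rangle>0.$$

As $y_n-y_j=\tau(h_n-h_j)/4$, an inductive choice of a subsequence gives (M). □

**Theorem 10** *Suppose that $E$ is infinite-dimensional, and let $\eta$ and $c_L$ be as in Lemma 9.*

(1) *For $0<\delta\le1$,*

$$\tfrac1{14}\omega(\eta(\delta))\le\rho_Q^{\mathrm g}(1,\delta)\le\rho_Q^{\mathrm m}(1,\delta)\le6\omega\big(4\kappa_E(1,\delta)\big).$$

(2) *Each of the schemes $(Q,\mathrm m)$ and $(Q,\mathrm g)$ is stable if and only if $E$ is uniformly convex.*

(3) *If $V$ is approximately symmetric with constant $L$, then for $0<\delta\le1$,*

$$\tfrac{c_L}{14}\,\omega(\delta)\le\rho_Q^{\mathrm g}(1,\delta)\le6(1+L)\,\omega(\delta).$$

*Proof* (1) Since $\hat E$ is reflexive and infinite-dimensional, it contains a weakly null sequence $\{e_n\}$ of unit vectors. In particular, $\kappa_{\hat E}(1,\delta)\ge\sqrt\delta>0$. The last two inequalities now follow from Theorem 5 and Lemma 8(a), (b).

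For the first inequality, let $\|w\|\le1$ and $\Delta(w,k)\le\eta(\delta)$. Choose $t_n\ge0$ with $\|\hat w+t_ne_n\|^2=\|w\|^2+\delta$, and define $x_n$ by $\hat x_n:=\hat w+t_ne_n$. The sequence $\{t_n\}$ is bounded, so $\hat x_n\rightharpoonup\hat w$. Lemma 9 gives a $(2,\delta)$-configuration for the rule $\mathrm g$ with value at least $\|k\|/7$. Take the supremum over $w,k$ and use (7).

(2) If $E$ is uniformly convex, the upper bound in (1) tends to zero by Lemma 1(a), (c). Otherwise $\inf_{t>0}\omega(t)>0$, and the lower bound stays away from zero.

(3) Use (1) with $\eta(\delta)=c_L\delta$, together with Lemma 8(a), (c) and Lemma 1(a). □

### 3.4 Cutter mappings of type (R)

The mapping $JTJ^{-1}$ is a cutter mapping of type (Q) in $E^*$ [10, Lemma 20]. However, its residual is $\|Jx_n-JTx_n\|$, whereas we need $\|x_n-Tx_n\|$. A separate construction is therefore required.

**Lemma 11** *Lemma 9 also holds for $X=R$, with possibly different $\eta$ and $c_L$.*

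*Proof* Define $h_n$ and $f$ as in the proof of Lemma 9, so that (9) holds. Now $Jx_n\rightharpoonup Jw$, and hence $V(w,x_n)\to\beta$. We may assume that $\gamma:=\lim_nf(h_n)$ exists. We claim that

$$\liminf_nf(3h_n/4)\ge\alpha:=\beta^2/32.\tag{11}$$

If $\gamma\ge\beta/2$, then

$$f(3h_n/4)\ge f(h_n)-\tfrac14\langle h_n,f'(h_n)\rangle\to\frac{3\gamma-\beta}4\ge\frac\beta8\ge\alpha.$$

If $\gamma<\beta/2$, then $2\langle h_n,Jw\rangle=\|x_n\|^2-\|w\|^2-f(h_n)\to\beta-\gamma>\beta/2$. Thus $w\ne0$, and for large $n$,

$$\|w+3h_n/4\|\ge\|w\|+\frac{3\langle h_n,Jw\rangle}{4\|w\|}\ge\|w\|+\frac{3\beta}{16}.$$

In this case (11) follows from (1).

If $V$ is approximately symmetric, then $\phi(t):=f(th_n)$ satisfies $t\phi'(t)\le(1+L)\phi(t)$ by (9). So $\phi(t)/t^{1+L}$ is nonincreasing on $(0,1]$. Since $\gamma\ge\beta/L$, inequality (11) then holds with $\alpha:=(3/4)^{1+L}\beta/L$.

In both cases put $\eta(\beta):=\alpha/2$. Since $\|h_n-k\|+\|h_n+k\|\ge2\|k\|$, we may pass to a subsequence and change the sign of $k$ if necessary so that $\|h_n-k\|\ge\|k\|$. Define

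$$z_n:=\tfrac17(k+6h_n),\qquad y_n:=w+z_n.$$

Then $x_n-y_n=(h_n-k)/7=(z_n-k)/6$, so $\|x_n-y_n\|\ge\|k\|/7$.

From $\frac34h_n=\frac78z_n+\frac18(-k)$ we get $f(3h_n/4)\le f(z_n)+f(-k)$. Hence, for large $n$,

$$12\,\psi_R(x_n,y_n,w)=\langle z_n-k,f'(z_n)\rangle\ge f(z_n)-f(k)\ge f(3h_n/4)-\Delta(w,k)>0.$$

Finally, $(x_n-y_n)-(x_j-y_j)=(y_n-y_j)/6$. The second part of (M) therefore follows from the monotonicity of $J$. □

**Theorem 12** *Suppose that $E$ is infinite-dimensional, and let $\eta$ and $c_L$ be as in Lemma 11.*

(1) *For $0<\delta\le1$,*

$$\tfrac1{14}\omega(\eta(\delta))\le\rho_R^{\mathrm g}(1,\delta)\le6\omega(24\omega(\delta)),$$

$$\max\big\{\rho_R^{\mathrm g}(1,\delta),\tfrac12\kappa_{E^*}(1,\delta)\big\}\le\rho_R^{\mathrm m}(1,\delta)\le6\omega\big(4\kappa_{E^*}(1,\delta)\big).$$

(2) *The scheme $(R,\mathrm g)$ is stable if and only if $E$ is uniformly convex. The scheme $(R,\mathrm m)$ is stable if and only if $E$ is uniformly convex and $E^*$ is nearly uniformly convex.*

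(3) *If $V$ is approximately symmetric with constant $L$, then for $0<\delta\le1$,*

$$\tfrac{c_L}{14}\,\omega(\delta)\le\rho_R^{\mathrm g}(1,\delta)\le6(1+L)\,\omega(\delta).$$

*Proof* Let $z_n^*\rightharpoonup z^*$ be admissible for $\kappa_{E^*}(1,\delta)$. Put

$$u:=-J^{-1}z^*,\qquad x_n:=J^{-1}(z_n^*-z^*),\qquad y_n:=w:=0.$$

Then $\hat x_n-\hat u=z_n^*$ and $\hat w-\hat u=z^*$. So this is a $(2,\delta)$-configuration for $(R,\mathrm m)$, and its value is $\limsup_n\|z_n^*-z^*\|$. By (7), $\rho_R^{\mathrm m}(1,\delta)\ge\frac12\kappa_{E^*}(1,\delta)$.

The lower bound for $\rho_R^{\mathrm g}$ is proved exactly as in Theorem 10(1), with Lemma 11 in place of Lemma 9. The remaining inequalities in (1) and (3) follow from Theorem 5, Lemma 8, and Lemma 1(a). Statement (2) follows from (1), Lemma 1(a), and Lemma 1(c) applied to $E^*$. □

**Remark 13** Together with Theorem 5(3), Theorems 10 and 12 give residual estimates and strong convergence for the iterations of [10, Theorems 17, 18, 22] without uniform smoothness. For the iteration of [10, Theorem 21], uniform smoothness of $E$, that is, uniform convexity of $E^*$, is weakened to nearly uniform convexity of $E^*$. In infinite dimensions, the remaining conditions are necessary for stability. For the generalized rule and approximately symmetric $V$, the composition of three moduli in [10] is replaced by the single modulus $\omega$, which is optimal up to a constant.

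### 3.5 The spaces $\ell^p$ and $L^p$

**Theorem 14** *Suppose that $E=\ell^p$ or $E=L^p[0,1]$, where $1<p<\infty$. Then $\rho_X^Y(1,\delta)\asymp\delta^a$ for $0<\delta\le1$, where $a$ is given by the following table.*

| Scheme | $p\le2$, both spaces | $p\ge2$, $\ell^p$ | $p\ge2$, $L^p[0,1]$ |
|---|---|---|---|
| $(P,\mathrm m)$, $(P,\mathrm g)$ | $1/2$ | $1/p$ | $1/p$ |
| $(Q,\mathrm g)$, $(R,\mathrm g)$ | $1/2$ | $1/p$ | $1/p$ |
| $(Q,\mathrm m)$ | $p/4$ | $1/p$ | $2/p^2$ |
| $(R,\mathrm m)$ | $1/q$ | $q/(2p)$ | $q/(2p)$ |

*Proof* Let $e_0,e_1,\dots$ be disjointly supported unit vectors in $E$. The vectors $Je_n$ are disjointly supported unit vectors in $E^*$, and both sequences are weakly null. By (7), lower bounds may be proved with $r=2$.

*The first two rows.* For type (P), the upper bound follows from Theorem 6 and Lemmas 1(c) and 2(c). For the lower bound, use $z_n=\sqrt\delta\,e_n$ if $p\le2$, and $z_n=e_0+\delta^{1/p}e_n$ if $p\ge2$. Thus $\kappa_E(1,\delta)\asymp\delta^{1/\overline p}$. The second row follows from Theorems 10(3) and 12(3) and Lemma 2.

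*Upper bounds in the last two rows.* The space $\hat E$ has exponent $s:=p$ if $X=Q$, and $s:=q$ if $X=R$. By (3), $S(x_n,w)$ equals the corresponding quantity for $\hat x_n,\hat w$ in $\hat E$. Lemmas 2(a) and 8(b) therefore give $S_0\lesssim\delta^{\underline s/\overline s}$. By Lemmas 8(a) and 2(c),

$$\rho_X^{\mathrm m}(1,\delta)\lesssim\delta^{\underline s/(\overline s\,\overline p)}.$$

This is the required bound except for $(Q,\mathrm m)$ in $\ell^p$ with $p>2$.

In that case, take a $(1,\delta)$-configuration. Pass to a subsequence with the same value along which $t:=\lim_n\|x_n-w\|$ exists. Then $t\lesssim\delta^{1/p}$. If $t=0$, the value is zero by (8) and Lemma 8(a). Otherwise put

$$b:=\lim_n\|x_n\|=(\|w\|^p+t^p)^{1/p},\qquad\theta:=1-\frac{\|w\|^2}{b^2}\le1-\frac{\|w\|^p}{b^p}=\frac{t^p}{b^p}.$$

The same sequences form a $(b,b^2\theta)$-configuration for $(Q,\mathrm g)$. Hence the value is at most $b\rho_Q^{\mathrm g}(1,\theta)\lesssim b\theta^{1/p}\le t$.

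*Lower bounds in the last two rows.* For $(Q,\mathrm m)$ in $\ell^p$ with $p\ge2$, use $\rho_Q^{\mathrm m}\ge\rho_Q^{\mathrm g}$. For $(R,\mathrm m)$ with $p\le2$, use $\rho_R^{\mathrm m}(1,\delta)\ge\frac12\kappa_{E^*}(1,\delta)\asymp\delta^{1/q}$.

For $(Q,\mathrm m)$ with $p\le2$ and for $(R,\mathrm m)$ with $p\ge2$, we have $s\le2$. Put $u:=w:=e_0$ and $\hat x_n:=\hat e_0+\sqrt\delta\,\hat e_n$. Then (C1) and (C2) hold with $r=2$, and

$$\beta:=\|x_n\|^2-1=(1+\delta^{s/2})^{2/s}-1\in[\delta^{s/2},3].$$

Choose $k$ by Lemma 2(b) with $\eta=c_L\beta$. Lemma 9 or Lemma 11 then gives a configuration with value $\gtrsim\beta^{1/\overline p}\ge\delta^{s/(2\overline p)}$.

It remains to treat $(Q,\mathrm m)$ in $L^p[0,1]$ with $p\ge2$. Let $w$ and $e$ be the normalized indicator functions of $[0,1/2]$ and $(1/2,1]$. Let $r_n(t):=\operatorname{sign}\sin(2^{n+1}\pi t)$, and put

$$u:=w-e,\qquad x_n:=(1+\delta^{1/p}r_n)w.$$

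Then $x_n\rightharpoonup w$ and $\|x_n-u\|^2=(1+\delta)^{2/p}\le\|w-u\|^2+\delta$. The number $\|x_n\|$ is the $p$-th power mean of $1\pm\delta^{1/p}$, so $\beta:=\|x_n\|^2-1\in[\delta^{2/p},3]$. Lemmas 2(b) and 9 give a $(2,\delta)$-configuration with value $\gtrsim\delta^{2/p^2}$. □

**Remark 15** With the usual moduli of power types $\overline p$ and $\underline p$, the estimates of [10] have, for both rules, the orders listed above for the metric rule in $L^p[0,1]$. Thus Theorem 14 improves the order in [10, Theorems 18 and 22] for every $p\ne2$, and the order in [10, Theorem 17] in $\ell^p$ for $p>2$. It also shows that the other orders cannot be improved. For example, for type (Q) in $L^4[0,1]$, generalized projections give the order $\delta^{1/4}$, while the order $\delta^{1/8}$ of [10] is sharp for metric projections.

### 3.6 Finite-dimensional spaces

The first statement below rests on the compactness principle familiar from Kelley's cutting plane method [11]. The other two use volumes and packings of spherical caps, a technique from the approximation of convex bodies due to Dudley [5] and to Bronshtein and Ivanov [2].

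**Theorem 16** *Suppose that $\dim E=d<\infty$.*

(1) *For each of the six schemes and every bounded sequence $\{\delta_n\}$, we have $\|x_n-Tx_n\|\to0$. If $I-T$ is strongly closed at zero, then $\operatorname{dist}(x_n,\operatorname{Fix}(T))\to0$.*

(2) *For the schemes of type (P), let $z\in\operatorname{Fix}(T)$ and $b:=\sqrt d\,\sup_n\|x_n-z\|$. Then*

$$\sum_{n=1}^\infty\|x_n-Tx_n\|^{(d+1)/2}\le d\,(4b)^{(d+1)/2}.$$

*In particular, $\min_{n\le N}\|x_n-Tx_n\|\le4b\,(d/N)^{2/(d+1)}$.*

(3) *For every $\delta>0$, there are a cutter mapping $T:E\to E$ of type (P) and a sequence, generated by both rules with $u=0$ and $\delta_n\equiv\delta$, such that $\sum_n\|x_n-Tx_n\|^s=\infty$ for all $0<s<(d+1)/2$.*

*Proof* (1) Here $\kappa_E=\kappa_{E^*}=0$, and $E$ is uniformly convex by compactness. Theorems 5 and 6 and Lemma 8 give $\rho_X^Y=0$. Since $\{x_n\}$ is bounded, the residuals tend to zero. The set $C$ is closed because $J$ is continuous. So, under the closedness assumption, every cluster point of $\{x_n\}$ is a fixed point.

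(2) By John's theorem, there is a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt d\,\|x\|$. Write $x\cdot y$ for its inner product and $B$ for its unit ball. Let $\Omega_j$ be the volume of the $j$-dimensional Euclidean unit ball, with $\Omega_0=1$. We may assume that $b>0$.

Put $\varepsilon_n:=\|x_n-Tx_n\|$, and let $K_n$ be the closed convex hull of $\{z,x_n,x_{n+1},\dots\}$. Since $K_{n+1}\subset C_{n+1}$, the argument in the proof of Theorem 6 gives $|x_n-y|\ge\|x_n-y\|\ge\varepsilon_n$ for $y\in K_{n+1}$. In particular, $\varepsilon_n\le b$.

If $\varepsilon_n>0$, there is therefore a Euclidean unit vector $e$ with $(y-x_n)\cdot e\le-\varepsilon_n$ for all $y\in K_{n+1}$. Hence

$$\{x_n+v:|v|\le b,\ v\cdot e>b-\varepsilon_n\}\subset(K_n+bB)\setminus(K_{n+1}+bB).$$

These caps are pairwise disjoint and lie in $z+2bB$. The $n$th cap contains the interior of a cone with height $\varepsilon_n$ and base radius $\sqrt{b\varepsilon_n}$. Comparing volumes gives

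$$\sum_n\frac{\Omega_{d-1}}d(b\varepsilon_n)^{(d-1)/2}\varepsilon_n\le\Omega_d(2b)^d.$$

The assertion follows from $\Omega_d\le2\Omega_{d-1}$.

(3) By scaling, we may assume that $\delta=1$. Put $a(t):=\exp(-1/t)$, so that $0<a(t)<t/2$ for $t>0$. Let $T0:=0$. For $x\ne0$, let $Tx$ be the metric projection of $x$, in the norm of $E$, onto the half-space

$$H_x:=\{y:y\cdot x\le|x|(|x|-a(|x|))\}.$$

By the variational characterization of the metric projection, $\psi_P(x,Tx,y)\ge0$ for $y\in H_x$. Since $0\in H_x$ and $x\notin H_x$, the mapping $T$ is a cutter mapping of type (P) with $\operatorname{Fix}(T)=\{0\}$. Moreover, $\|x-Tx\|\ge a(|x|)/\sqrt d$.

Let $t_1:=1$, $a_j:=a(t_j)$, and $t_{j+1}:=t_j-a_j$. Then $t_j\downarrow0$, so $\prod_j(1-a_j/t_j)=0$ and $\sum_ja_j/t_j=\infty$. Let $F_j$ be a maximal subset of the sphere $\{|x|=t_j\}$ whose points have mutual Euclidean distances at least $\sqrt{2t_ja_j}$. The caps of this radius centered at the points of $F_j$ cover the sphere. Hence $\#F_j\ge c\,(t_j/a_j)^{(d-1)/2}$, where $c>0$ depends only on $d$.

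List the points of $F_1,F_2,\dots$ consecutively as $x_1,x_2,\dots$. For $x\in F_j$, the half-space $H_x$ contains $t_{j+1}B$. It also contains every other $y\in F_j$, since

$$y\cdot x=t_j^2-\tfrac12|x-y|^2\le t_jt_{j+1}.$$

Thus $x_n\in C_n$. Also $\Phi(x_n)=\|x_n\|^2\le1=\delta$, so $\{x_n\}$ is generated by both rules.

Let $\gamma:=(d+1)/2-s>0$. Then

$$\sum_n\|x_n-Tx_n\|^s\ge c\,d^{-s/2}\sum_jt_j^{(d+1)/2}\exp(\gamma/t_j)\,\frac{a_j}{t_j}=\infty,$$

because $t^{(d+1)/2}\exp(\gamma/t)$ is bounded away from zero on $(0,1]$. □

## 4 Deduced results for maximal monotone operators

Let $A\subset\hat E\times\hat E^*$ be maximal monotone and $\lambda>0$. For each $x\in E$ there is a unique $y\in E$ with $v_X(x,y)\in\lambda A\hat y$. We call the mapping $x\mapsto y$ the *resolvent of type (X)*. For $X=P,Q,R$ it is, respectively,

$$(I+\lambda J^{-1}A)^{-1},\qquad(J+\lambda A)^{-1}J,\qquad(I+\lambda AJ)^{-1}.$$

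Its fixed point set is $Z:=\{z\in E:0\in A\hat z\}$. If $C\cap Z\ne\emptyset$, its restriction $T$ to $C$ is a cutter mapping of type (X), and $I-T$ is strongly closed at zero (see [1, 10]). Lemma 3 and Theorems 5 and 16 give the following result.

**Corollary 17** *Suppose that $\emptyset\ne Z\subset C$, that $T$ is the restriction to $C$ of the resolvent of type (X), and that $\{x_n\}$ is generated by the scheme $(X,Y)$.*

(1) *The sequence $\{x_n\}$ is bounded, and the residual bounds of Section 3 apply, under their respective assumptions on $E$, even if the domain of $A$ is unbounded.*

(2) *If the scheme is stable in $E$ and $\delta_0=0$, then $\{x_n\}$ converges strongly to the minimizer of $\Phi$ on $Z$.*

(3) *If $E$ is finite-dimensional, then $\operatorname{dist}(x_n,Z)\to0$ for every finite $\delta_0$.*

In particular, this applies when $A$ is the subdifferential of a proper lower semicontinuous convex function that has a minimizer.

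The mapping constructed in Lemma 4 may be discontinuous. The next theorem shows that the lower bounds do not depend on this.

**Theorem 18** *The statements about $\rho_X^Y$ and stability in Theorems 6, 10, 12, and 14 remain true if the supremum defining $\rho_X^Y$ is taken only over restrictions of resolvents of type (X) to sets $C$ that meet $Z$.*

*Proof* The upper bounds are inherited. Suppose that the configuration in Lemma 4 satisfies (M). We can then omit the step that makes (C3) strict, and the other steps preserve (M). The set

$$\{(\hat w,0)\}\cup\{(\hat y_n,v_X(x_n,y_n)):n\ge1\}$$

is monotone. Extend it to a maximal monotone operator $A$. The resolvent with $\lambda=1$ fixes $w$ and maps $x_n$ to $y_n$. Its restriction to $C$ can therefore replace the mapping in Lemma 4.

The configurations obtained from Lemmas 9 and 11 satisfy (M). Every other configuration used for a lower bound has $y_n=w$, with either $X=P$, or $X=R$ and $w=0$. We may assume that its value is positive. Delete the terms with $x_n=w$, and replace $y_n$ by $w+\theta(x_n-w)$, where $0<\theta<1$. Then, respectively,

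$$v_P(x_n,y_n)=\frac{1-\theta}\theta J(y_n-w),\qquad v_R(x_n,y_n)=\frac{1-\theta}\theta y_n.$$

So (M) holds by the strict monotonicity of $J$. The value is multiplied by $1-\theta$, and we let $\theta\downarrow0$. □

**Remark 19** Restrictions of resolvents are mappings of types (P), (Q), and (R) in the sense of [1]. Hence the conditions and orders above are also optimal for the classes studied in [8, 9]. In Theorem 18 the set $C$ is part of the data. We do not claim the lower bounds for the particular choice $\hat C=\overline{\operatorname{dom}(A)}$ made in [10, Section 4].

## 5 Conclusions

For the six schemes of [10], we have characterized the smooth, strictly convex, and reflexive Banach spaces in which small persistent errors give uniformly small residuals on bounded sets. The best bound is known exactly for type (P). For types (Q) and (R) with generalized projections, it is known up to a constant whenever $V$ is approximately symmetric. Its order is known for all six schemes in $\ell^p$ and $L^p[0,1]$, and it is zero in finite dimensions. In every such space, the worst case for generalized projections is no larger than that for metric projections. The exact order for types (Q) and (R) in a general uniformly convex space remains open.
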